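\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{The ring is the best large undirected and unweighted network for upstream reciprocity}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Under upstream reciprocity, a player who has been helped goes on to help others. In Masuda's network version of the Boyd--Richerson game, unanimous cooperation is stable when the discount factor exceeds a threshold that depends on the network. I ask which network has the smallest threshold. For every benefit $b$ and cost $c<b$, and every sufficiently large number $N$ of players, I prove that the ring is the unique answer among connected, undirected and unweighted networks. Its threshold tends to $2bc/(b^2+c^2)$. Every other large network in this class whose threshold is close enough to this value is a long path with a piece of bounded size at each end, and so has clustering coefficient $O(1/N)$. Directed links can help: if $c/b\ge 3/4$ and $N$ is large, an explicit directed network beats every connected, undirected and unweighted network of the same size. However, no strongly connected unweighted network tolerates a per-step error probability more than 50 times that tolerated by the ring of the same size.

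\section*{Introduction}

Upstream reciprocity rewards a donor only if the chain of help finds its way back. Boyd and Richerson showed that this makes cooperation fragile on a long directed cycle \cite{BR}. Masuda extended their game to arbitrary networks and computed the threshold discount factor for several network models \cite{Masuda}. Triangles made little difference, and the threshold appeared to approach unity as the population grew. The exception was the unrewired Watts--Strogatz lattice, which is both one-dimensional and highly clustered. In a different, evolutionary model, van Doorn and Taborsky found that sparseness and modularity favor this kind of reciprocity \cite{DT}.

These studies leave open how much network structure can achieve at best. The answer is not obvious. A dense community attached by a single link retains donations for a long time, and networks built from such communities are asymptotically the slowest for the relaxation of a random walk \cite{ACTT}. The difficulty is that cooperation must pay for every player, and a structure that returns donations quickly to some players may fail others.

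In the present study, I solve this optimization problem for large undirected and unweighted networks. The ring is the unique optimum, and nearly optimal networks contain a bounded number of triangles. I then examine the expectation, expressed in \cite{Masuda}, that directed networks are less favorable than undirected ones. It has exceptions, but the gain over the ring is limited to a constant factor.

Mathematically, the problem is to maximize the smallest diagonal entry of the discounted Green function of the simple random walk. The closest results that I know are general estimates of return probabilities and return times \cite{AF,GN,LO,OP}. For example, Oliveira and Peres proved that the $t$-step return probability of the lazy walk to a node of minimum degree exceeds its stationary value by at most $10/\sqrt{t+1}$ \cite{OP}. Related estimates hold for Eulerian directed networks \cite{BPS}. For undirected networks, such results give the correct order of magnitude as the discount factor tends to unity. Here I obtain the exact extremal value and the extremal network, for every fixed discount factor and large $N$. The bound for directed networks does not require them to be Eulerian.

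\section*{Results}

\subsection*{Model}

Unless stated otherwise, a network has $N\ge3$ nodes, is strongly connected and unweighted, and has no self-loops or multiple links. An undirected link is a pair of opposite directed links. I denote the outdegree of node $i$ by $k_i$.

The game is that of \cite{Masuda}. A unit of donation costs the donor $c$ and is worth $b$ to the recipient, where $0<c<b$. Payoffs are discounted by $w\in(0,1)$ per step; equivalently, a chain of donation is broken by error with probability $1-w$ per step. A cooperator begins with its stationary share of the total donation. Afterwards it passes on whatever it has just received, always dividing the amount equally among its downstream neighbors. A defector gives nothing.

Let $T_j\ge0$ be the time at which the simple random walk first visits $j$, and set
\begin{equation}
H_{ij}=\mathbb E_i\bigl[w^{T_j}\bigr],\qquad f_i(w)=\frac1{k_i}\sum_{j:\,i\to j}H_{ji}.
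\end{equation}
Thus $f_i$ is the discounted fraction of $i$'s donation that comes back to $i$. Expanding the inverse matrix in Eq.~(11) of \cite{Masuda} in powers of $w$ shows that unanimous cooperation is stable if and only if
\begin{equation}
f_i(w)>c/b\quad\text{for all } i.
\end{equation}
Each $f_i$ increases continuously and strictly from 0 to 1. The condition therefore reads $w>w_{\rm th}$, where the threshold $w_{\rm th}$ solves $\min_i f_i(w)=c/b$. Because $f_i\le w$, we always have $w_{\rm th}\ge c/b$.

\subsection*{Preliminary: upstream reciprocity on the ring}

I write
\begin{equation}
z=1/w=\cosh\theta,\qquad s=\sinh\theta,\qquad r=e^{-\theta}\qquad(\theta>0),
\end{equation}
so that $w=2r/(1+r^2)$. On the ring, i.e., the undirected cycle, two nodes at distance $t$ have $H_{ij}=\cosh((N/2-t)\theta)/\cosh(N\theta/2)$. Hence every node has
\begin{equation}
f_i=z-s\tanh\frac{N\theta}2=\frac{r+r^{N-1}}{1+r^N}.
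\label{eq:ring}
\end{equation}
As $N\to\infty$, this decreases to $r$, the value on the infinite line. The threshold of the ring, denoted by $w_N$, therefore increases to
\begin{equation}
w_*=\frac{2bc}{b^2+c^2}.
\end{equation}

\subsection*{The best undirected network}

All theorems are proved in the Methods section.

\begin{theorem}\label{th:ring}
For every $c/b\in(0,1)$ there is $N_0$ such that, if $N\ge N_0$, every undirected network with $N$ nodes other than the ring has $w_{\rm th}>w_N$.
\end{theorem}

In particular, if $w<w_*$, only finitely many undirected networks sustain unanimous cooperation, whereas if $w\ge w_*$, rings of all sizes do. For the ratio $c/b=1/3$ used in \cite{Masuda}, the boundary is $w_*=3/5$.

A \emph{$K$-dumbbell} consists of two disjoint connected pieces, each with at most $K$ nodes, joined by a single path whose interior nodes have degree two. A piece may be a single node.

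\begin{theorem}\label{th:gap}
For every $c/b\in(0,1)$ there are $\eta>0$ and $K\ge3$ such that every undirected network with $N>K$ and $w_{\rm th}\le w_*+\eta$ is a ring or a $K$-dumbbell. In particular, its clustering coefficient is at most $2K/N$.
\end{theorem}

Any fixed positive level of clustering thus keeps a large undirected network at least $\eta$ away from the optimum. So does any fixed mean degree above two.

Both theorems rest on the following result. Infinite networks are always assumed to be undirected and connected, with finite degrees.

\begin{theorem}\label{th:infinite}
Fix $w\in(0,1)$. Every infinite network satisfies $\inf_i f_i\le r$. Some node has $f_i<r$ unless the network is the line or a finite graph with one half-line attached.
\end{theorem}

The first statement says that the infimum over nodes of the diagonal Green function $1/(1-wf_i)$ is at most $1/\sqrt{1-w^2}$, its value on the line.

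\subsection*{Directed and weighted networks}

Take an undirected path with $N-6$ nodes. For each of its two end nodes $u$, add an undirected triangle $\{x,y,y'\}$ and the three one-way links $u\to x$, $y\to u$ and $y'\to u$. Call the resulting network $\mathcal D_N$.

\begin{theorem}\label{th:example}
For every $c/b\in[3/4,1)$ and all sufficiently large $N$, the threshold of $\mathcal D_N$ is smaller than that of every undirected network with $N$ nodes.
\end{theorem}

The advantage is small: the middle of the path looks like the line, so this threshold also tends to $w_*$. The next result limits the gain from any arrangement of directed links.

\begin{theorem}\label{th:directed}
For every $c/b\in(0,1)$ and every network with $N$ nodes, directed or not,
\begin{equation}
1-w_{\rm th}\le 24\Bigl(1-\frac cb\Bigr)^2+\frac2N\Bigl(1-\frac cb\Bigr)\le 50\,(1-w_N).
\end{equation}
\end{theorem}

The restriction to unweighted networks is essential. On a ring of even length whose link weights alternate between 1 and $\lambda$, the weighted walk gives $f_i\ge w/(1+\lambda)^2$. As $\lambda\to0$, the threshold tends to $c/b$, the value for direct reciprocity.

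\section*{Discussion}

I determined the most favorable large undirected and unweighted network for upstream reciprocity. It has no triangles, and its only cycle is as long as possible. This is compatible with the small benefit of clustering observed in \cite{Masuda}, where the mean degree was held fixed. When the degree is also free, a large network with a fixed positive level of clustering cannot even approach the optimum.

The results also separate upstream from direct reciprocity quantitatively. An isolated pair of players tolerates an error probability up to $1-c/b$. By Theorem~\ref{th:directed}, a large strongly connected population whose members treat their downstream neighbors equally tolerates at most a constant times $(1-c/b)^2$.

Two questions remain. First, $N_0$, $K$ and $\eta$ come from a compactness argument and are not explicit, and I do not know whether Theorem~\ref{th:ring} holds for all $N\ge3$. Second, I have not determined whether large directed networks can keep their thresholds a fixed distance below $w_*$.

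\section*{Methods}

\subsection*{Random walks and conductances}

Let $\epsilon=z-1$. I repeatedly use
\[
z-s=r,\quad z+s=\frac1r,\quad s^2=\epsilon(z+1),\quad s-\epsilon=1-r,\quad \frac s\epsilon-1=\frac{2r}{1-r}=\frac{1+r}s .
\]
Let $P$ be the transition matrix of the walk and $G=\sum_{t\ge0}w^tP^t$. Define $G^{(x)}$ in the same way, counting only visits made before time $T_x$. The Markov property gives
\begin{gather}
G_{ii}=\frac1{1-wf_i},\qquad \sum_jH_{ij}G_{jj}=\frac1{1-w},\qquad H_{il}\ge H_{ij}H_{jl},\label{eq:G}\\
G^{(x)}_{jj}=G_{jj}(1-H_{jx}H_{xj}),\qquad 1-H_{jx}=(1-w)\sum_lG^{(x)}_{jl}.\label{eq:killed}
\end{gather}

For an undirected network and a finitely supported function $\phi$ from the nodes to $[0,1]$, let $Q(\phi)$ be the sum over undirected links $xy$ of
\begin{equation}
Q_{xy}=(\phi_x-\phi_y)^2+\epsilon(\phi_x^2+\phi_y^2)=s(\phi_x^2-\phi_y^2)+\frac{(\phi_y-r\phi_x)^2}r .
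\label{eq:link}
\end{equation}
The Dirichlet principle \cite{LP}, applied with unit conductances on the links and conductance $\epsilon k_x$ from each node $x$ to the ground, states that
\begin{equation}
\kappa_i\equiv k_i(z-f_i)=\inf\{Q(\phi):\phi_i=1\}.
\end{equation}
In a finite network the minimizer is $\phi_j=H_{ji}$, and the infinite case follows by exhaustion. I call an undirected network \emph{admissible} if $f_i\ge r$ for all $i$, or equivalently $\kappa_i\le sk_i$ for all $i$.

I also use local limits \cite{BS}. A sequence of rooted undirected networks with uniformly bounded degrees has a subsequence along which the ball of each radius about the root is eventually constant. The limit is infinite if the sizes diverge. The values $f_i$ pass to the limit, because the ball of radius $R$ about $i$ determines $f_i$ to within $w^R$. Moreover, $f_i'(w)\le\sup_t tw^{t-1}$, so the $f_i$ are locally Lipschitz in $w$, uniformly over all networks.

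\subsection*{Nodes of large and small degree}

In this subsection and the next, $w$ is fixed.

\begin{lemma}\label{lem:hub}
There is $\eta_0>0$ such that the finite or infinite undirected networks with $\inf_if_i\ge r-\eta_0$ have uniformly bounded degrees.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of networks with $\inf_i f_i\ge r-o(1)$ and nodes $x$ with $k_x\to\infty$. By Eq.~\eqref{eq:G}, at most $\sqrt{k_x}/(1-w)$ nodes $j$ have $H_{xj}>1/\sqrt{k_x}$. Since $f_x\ge r-o(1)$, some neighbor $j$ of $x$ satisfies $H_{xj}=o(1)$ and $H_{jx}\ge r-o(1)$.

Suppose that $j$ has a neighbor $l$ of degree one. The first step from $j$ into $\{l,x\}$ goes to either node with probability $1/2$. Hence $f_l=H_{jl}\le\frac w2(1+H_{xj})=w/2+o(1)$. Because $w/2<r$, this is eventually impossible.

All neighbors of $j$ therefore have degree at least two, and
\[
G^{(x)}_{jj}=1+w\sum_{l\sim j}\frac{G^{(x)}_{jl}}{k_l}\le1+\frac w2\sum_{l\ne j}G^{(x)}_{jl}.
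\]
Put $g=1/(1-wr)$. Equations~\eqref{eq:G} and \eqref{eq:killed} give $G^{(x)}_{jj}\ge g-o(1)$ and, in the limit,
\[
1-r\ge(1-w)\Bigl[g+\frac{2(g-1)}w\Bigr]=(1-r)\frac{1+2r}{1+r}.
\]
This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:small}
Consider an infinite admissible network. If it has a node of degree one, it is the half-line. If a node of degree two lies on a two-way infinite path, it is the line.
\end{lemma}

\begin{proof}
Let $o$ be the node. In both cases, $k_o$ one-way infinite paths start at $o$ and are otherwise disjoint. Let $\phi_o=1$. By Eq.~\eqref{eq:link}, their links contribute $sk_o$ to $Q$, plus the terms $(\phi_y-r\phi_x)^2/r$ for consecutive nodes $x,y$. If the network has any other link, then some other link meets one of the paths at a node $v$ and contributes at least $\epsilon\phi_v^2$. This term and the squares between $o$ and $v$ form a positive definite quadratic form in finitely many variables, including $\phi_o$. Hence $\kappa_o>sk_o$, contradicting admissibility.
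\end{proof}

\subsection*{Networks containing a two-way infinite geodesic}

A geodesic is a path all of whose finite segments are shortest paths. The next lemma is the main step. Counting neighbors along a geodesic is a standard device for bounding return probabilities \cite{AF,OP}, and passing to differences of squares is borrowed from the usual proof of Cheeger's inequality. Here both must be carried out precisely enough to retain the sharp constant.

\begin{lemma}\label{lem:main}
The line is the only admissible network that contains a two-way infinite geodesic.
\end{lemma}

\begin{proof}
Suppose that there is another. Let $\delta$ be the smallest degree of a node lying on any two-way infinite geodesic. By Lemmas~\ref{lem:hub} and \ref{lem:small}, the degrees are bounded, all are at least two, and $\delta\ge3$. Fix a geodesic $\gamma=(x_t)_{t\in\mathbb Z}$ with $k_{x_0}=\delta$. I show that admissibility fails either at $x_0$ or at a node adjacent to $\gamma$.

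\medskip\noindent\emph{Step 1: decomposition of $Q$.}
Let $B$ be the set of nodes outside $\gamma$ with a neighbor in $\gamma$. For $v\in B$, let $d_v$, $p_v$ and $q_v$ count its neighbors in $\gamma$, in $B$ and elsewhere, respectively. Set
\[
M_v=\epsilon k_v+\epsilon wq_v,\qquad M_*=\min_{v\in B}M_v\ge2\epsilon .
\]
Each of the $q_v$ outer links contributes at least $(z-w)\phi_v^2=(\epsilon+\epsilon w)\phi_v^2$ to $Q$. Completing the square in $\phi_v$ gives
\begin{equation}
Q\ge\sum_{e\subset\gamma}Q_e+\sum_{v\in B}(S_v+R_v)+\sum_{\text{links }uv\subset B}(\phi_u-\phi_v)^2,
\label{eq:split}
\end{equation}
where, with $x$ running over the neighbors of $v$ in $\gamma$,
\[
S_v=z\sum_x\phi_x^2-\frac{(\sum_x\phi_x)^2}{d_v+M_v},\qquad
R_v=(d_v+M_v)\Bigl(\phi_v-\frac{\sum_x\phi_x}{d_v+M_v}\Bigr)^2 .
\]

For real $n\ge1$, define
\[
\Psi_n(h)=1-h^2-n(h-r)(1/r-h)=(n-1)h^2-2nzh+n+1 .
\]
This function decreases on $[0,1]$ and has one root $h(n)$ there, lying in $(r,1)$. The root is continuous and decreasing in $n$, with $h(1)=w$. Put $m(n)=1/h(n)-1$. Since
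\[
(1+\epsilon n)^2\,\Psi_n\Bigl(\frac1{1+\epsilon n}\Bigr)=(n-1)\epsilon^2n^2,
\]
we have $m(n)<\epsilon n$ for $n>1$.

From now on, $n$ is the largest number in $[1,\delta/2]$ with $m(n)\le M_*$, and $h=h(n)$, $m=m(n)$. Because $m(1)=\epsilon<M_*$, we have $n>1$. Thus
\[
r<h<w,\qquad m\le M_*,\qquad m<\epsilon\delta/2 .
\]

\medskip\noindent\emph{Step 2: the contribution of one node of $B$.}
Say that $v\in B$ \emph{covers} a link $e=xy$ of $\gamma$ if it is adjacent to both ends, and write $\Delta_e=|\phi_x^2-\phi_y^2|$. I claim that
\begin{equation}
S_v\ge\frac s2\sum_{e\text{ covered by }v}\Delta_e+\frac{z-h}2\sum_{e\text{ not covered by }v}\ \sum_{x\in e,\ x\sim v}\phi_x^2 .
\label{eq:local}
\end{equation}
The right-hand side equals $\sum_x(z-\xi_x)\phi_x^2$, where $\xi_x$ is the mean of two numbers, one for each link of $\gamma$ at $x$. For an uncovered link the number is $h$. For a covered link it is $r$ at the end with the larger value of $\phi$ and $1/r$ at the other end, with ties broken arbitrarily. By the Cauchy--Schwarz inequality, Eq.~\eqref{eq:local} follows from
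\begin{equation}
\sigma\equiv\sum_x1/\xi_x\le d_v+M_v .
\label{eq:CS}
\end{equation}
Since $\gamma$ is a geodesic, there are four possibilities for the neighbors of $v$ in $\gamma$. In the last two, $v$ can replace $x_t$ in $\gamma$, so $k_v\ge\delta$ and $M_v\ge\epsilon\delta$.

(i) $\{x_t\}$. Here $\sigma=1/h=1+m\le1+M_v$.

(ii) $\{x_t,x_{t+1}\}$. Here $\sigma=2/(h+r)+2/(h+1/r)$. Replacing $h$ by $a=1/(1+M_v)\le h$ can only increase $\sigma$. Therefore
\[
2+M_v-\sigma\ge\frac{(1-a)(1-a^2-2\epsilon a)}{a(1+2za+a^2)}>0,
\]
because $1-a^2>1-a=M_va\ge2\epsilon a$.

(iii) $\{x_{t-1},x_{t+1}\}$. Here $\sigma=2+2m<2+\epsilon\delta$.

(iv) $\{x_{t-1},x_t,x_{t+1}\}$. Here $\sigma$ is one of
\[
\sigma_1=\frac4{h+r}+r,\qquad \sigma_2=\frac4{h+1/r}+\frac1r,\qquad \sigma_3=\frac2{h+r}+\frac2{h+1/r}+\frac1z .
\]
We have $\sigma_1-\sigma_2=2s\,[4/(1+2zh+h^2)-1]\ge0$ and $\sigma_3\le(\sigma_1+\sigma_2)/2$. It suffices to show that $\sigma_1<3+\epsilon\delta$. If $\delta\ge4$, then
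\[
\sigma_1\le\frac1h+\frac1r+r=3+m+2\epsilon<3+\epsilon\delta .
\]
If $\delta=3$, the required inequality is equivalent to $h>h_0\equiv r(5-r^2)/(3+r^2)$. It holds because $h\ge h(3/2)$ and
\[
1-h_0=\frac{(1-r)^2(3+r)}{3+r^2}>0,\qquad \Psi_{3/2}(h_0)=\frac{2r^2(1-r^2)^2}{(3+r^2)^2}>0 .
\]

\medskip\noindent\emph{Step 3: summation along the geodesic.}
Suppose that the link $e=xy$ of $\gamma$ is covered by $\tau$ nodes, and put $n'=\max(1,n-\tau/2)$. Each end of $e$ has at least $\delta-2\ge2n-2$ neighbors in $B$, so at least $2(n'-1)$ of them do not cover $e$. Then $Q_e$ and the terms of Eq.~\eqref{eq:local} belonging to $e$, summed over $v$, total at least
\[
Z(\phi_x^2+\phi_y^2)-2\phi_x\phi_y+\frac{\tau s}2\Delta_e\ \ge\ \Bigl(\sqrt{Z^2-1}+\frac{\tau s}2\Bigr)\Delta_e,
\]
where $Z=z+(n'-1)(z-h)$. Since $1\le n'\le n$,
\[
Z^2-1-n'^2s^2=(n'-1)\Psi_{n'}(h)\ge0 .
\]
The total for $e$ is therefore at least $ns\Delta_e$. Let $\Phi$ be the maximum of $\phi$ on $\gamma$. Because $\phi$ vanishes far along $\gamma$ in both directions, $\sum_e\Delta_e\ge2\Phi^2$. Equation~\eqref{eq:split} becomes
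\begin{equation}
Q\ge2ns\,\Phi^2+\sum_{v\in B}R_v+\sum_{\text{links }uv\subset B}(\phi_u-\phi_v)^2 .
\label{eq:master}
\end{equation}

Suppose that $m<M_*$. Then $n=\delta/2$ by maximality, and Eq.~\eqref{eq:CS} is strict in all four cases. Fix a neighbor $v\in B$ of $x_0$. For this $v$, Eq.~\eqref{eq:CS} still holds after multiplying all $\xi_x$ by some $\lambda<1$ independent of $\phi$. This adds at least $(1-\lambda)r\phi_{x_0}^2$ to the right-hand side of Eq.~\eqref{eq:master}. Hence $\kappa_{x_0}>s\delta$, a contradiction.

\medskip\noindent\emph{Step 4: the case $m=M_*$.}
Choose $j\in B$ with $M_j=m$, and write $k,d,p,q$ for $k_j,d_j,p_j,q_j$. Since $m<\epsilon\delta$, case (iv) is excluded, so $d\le2$. Let $\phi_j=1$. Then
\[
R_j\ge(d+m)\Bigl(1-\frac{d\Phi}{d+m}\Bigr)^2=m+d(1-\Phi)^2-\frac{dm}{d+m}\Phi^2 .
\]
Each neighbor $l\in B$ of $j$ has $R_l\ge\max(\phi_l-\Phi,0)^2/h$, and hence
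\[
(1-\phi_l)^2+R_l\ge\frac{(1-\Phi)^2}{1+h}.
\]
Equation~\eqref{eq:master} now gives $Q\ge m+J(1-\Phi)^2+L\Phi^2$, where
\[
J=d+\frac p{1+h},\qquad L=2ns-\frac{dm}{d+m}.
\]
Put $Y=sk-m$, which is positive because $s>\epsilon(1+w)$. I show that
\begin{equation}
L>0\quad\text{and}\quad Y/J+Y/L<1 .
\label{eq:goal}
\end{equation}
This implies $\kappa_j\ge m+(1/J+1/L)^{-1}>sk$, the desired contradiction.

From $\Psi_n(h)=0$ and $1/r-h<2s$, and from $\epsilon k\le m$, we obtain
\[
2ns>\frac{1-h^2}{h-r},\qquad Y\le\frac{2rm}{1-r}=\frac{(1+r)m}s .
\]
Recall also that $m=(1-h)/h$.

If $d=2$, then
\[
L>\frac{1-h^2}{h-r}-2(1-h)>\frac{2r(1-h)}{h-r}.
\]
Equation~\eqref{eq:goal} follows from
\[
\frac YL<\frac{h-r}{h(1-r)},\qquad \frac YJ\le\frac{rm}{1-r}=1-\frac{h-r}{h(1-r)} .
\]

If $d=1$, then
\[
L>\frac{1-h^2}{h-r}-(1-h)=\frac{(1-h)(1+r)}{h-r},\qquad\text{so}\qquad \frac YL<\frac{h-r}{sh}.
\]
Since $q=k-1-p$, we have $mz=s^2k-\epsilon(1+p)$, and thus $sY=mr+\epsilon+p\epsilon$. Moreover, $h<w<2r$ and $m\ge2\epsilon$ give $\epsilon(1+h)\le mr+\epsilon$. Therefore $sY\le(mr+\epsilon)J$, that is,
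\[
\frac YJ\le\frac{mr+\epsilon}s=1-\frac{h-r}{sh}.
\]
Equation~\eqref{eq:goal} follows again.
\end{proof}

\subsection*{Optimality of the ring}

\begin{proof}[Proof of Theorem~\ref{th:infinite}]
It suffices to consider an infinite admissible network. Its degrees are bounded by Lemma~\ref{lem:hub}, and it contains a one-way infinite geodesic $x_0,x_1,\ldots$. Suppose that infinitely many $x_t$ have degree at least three, and take a local limit rooted at these nodes. The limit is admissible, contains a two-way infinite geodesic, and has a root of degree at least three. This contradicts Lemma~\ref{lem:main}.

Thus all sufficiently distant $x_t$ have degree two. If the rest of the network is infinite, these nodes lie on a two-way infinite path, and the network is the line by Lemma~\ref{lem:small}. Otherwise it is a finite graph with one half-line attached. In both cases $f_{x_t}\to r$.
\end{proof}

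\begin{proof}[Proof of Theorem~\ref{th:gap}]
Suppose that there is a counterexample with $K=\nu$ and $\eta=1/\nu$ for every $\nu\ge3$. Set $w=w_*$, so that $r=c/b$. The uniform Lipschitz bound gives $\min_if_i\ge r-o(1)$. By Lemma~\ref{lem:hub}, the degrees are uniformly bounded, and every local limit is infinite and admissible. I pass to subsequences as needed.

The counterexamples are neither rings nor paths, so each can be rooted at a node of degree at least three. By Theorem~\ref{th:infinite}, the limit is a finite graph with one half-line attached. Hence the counterexamples contain a fixed finite piece whose only exit is a path of degree-two nodes, and the length of this path diverges.

Follow the path to the first node $y$ whose degree is not two, and take a local limit rooted at $y$. If the part of the network beyond the path had unbounded size, we would obtain a limit with a two-way infinite path through nodes of degree two. That limit is not the line, contradicting Lemma~\ref{lem:small}. Both end pieces are therefore bounded, and the counterexamples are $\nu$-dumbbells for large $\nu$. This is a contradiction.

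In a $K$-dumbbell at most $2K$ nodes belong to triangles, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ring}]
Since $w_N<w_*$, Theorem~\ref{th:gap} leaves only $K$-dumbbells to consider. By Eq.~\eqref{eq:ring}, it suffices to find a node $o$ with $\kappa_o/k_o>s\tanh(N\theta/2)$ at $w=w_N$.

A connected undirected graph with $\ell$ links has a closed walk from any node $o$ that uses each link twice. Reading $\phi$ along this walk gives a function on a ring of length $2\ell$, whose quadratic form is $2Q(\phi)$. By Eq.~\eqref{eq:ring},
\begin{equation}
Q(\phi)\ge s\tanh(\ell\theta)\,\phi_o^2 .
\label{eq:tour}
\end{equation}
If the dumbbell has a node $o$ of degree one, this proves the claim, because $\ell\ge N-1>N/2$.

Otherwise each end piece contains a cycle, so there are at least $N+1$ links. For large $N$, some interior node $o$ of the joining path divides them into two connected parts with $\ell_1$ and $\ell_2$ links, where $|\ell_1-\ell_2|\le1$. Both numbers are at least $N/2$, and at least one is larger. Applying Eq.~\eqref{eq:tour} to each part yields
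\[
\kappa_o\ge s\tanh(\ell_1\theta)+s\tanh(\ell_2\theta)>2s\tanh(N\theta/2).\qedhere
\]
\end{proof}

\subsection*{A directed network that beats the ring}

\begin{proof}[Proof of Theorem~\ref{th:example}]
Set $w=w_N$. By Theorem~\ref{th:ring}, it suffices to show that every node of $\mathcal D_N$ has $f_i>c/b$. Since $1/w_N\to1/w_*\le25/24$, we may assume $z\le21/20$.

For comparison, consider the symmetric nearest-neighbor walk on $\{1,\ldots,N\}$ that stays put with probability $1/2$ at either end. It has $H_{t,t+1}=\cosh((t-\frac12)\theta)/\cosh((t+\frac12)\theta)$. By concavity of $\tanh$, its interior nodes satisfy
\[
f_t=z-\frac s2\Bigl[\tanh\bigl((t-\tfrac12)\theta\bigr)+\tanh\bigl((N-t+\tfrac12)\theta\bigr)\Bigr]\ge z-s\tanh\frac{N\theta}2=\frac cb .
\]
The network $\mathcal D_N$ replaces the three outermost nodes at each end by a triangle, with $u$ in the role of node 4. This replaces $H_{3,4}$ by $H_{xu}$, where
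\[
H_{3,4}=\frac{4z^2-2z-1}{8z^3-4z^2-4z+1},\qquad H_{xu}=\frac1{3z^2-z-1}.
\]
After clearing the positive denominators, $H_{xu}-H_{3,4}$ becomes $z(z-1)(7+6z-12z^2)$, which is positive for $1<z\le21/20$. The recursion $H_{t,t+1}=1/(2z-H_{t-1,t})$ is strictly increasing, so the improvement propagates inward from both ends. Every path node of $\mathcal D_N$ therefore has $f_i>c/b$.

For the triangle nodes, let $N\to\infty$. The path becomes infinite, $w\to w_*$ and $r\to c/b$. In the limit $H_{ux}=r$, and the first-step equations are
\begin{gather*}
f_x=H_{yx},\qquad 3zH_{yx}=1+r+H_{yx},\\
3f_y=(1+r)H_{xy}+H_{y'y},\qquad 2zH_{xy}=1+H_{y'y},\qquad 3zH_{y'y}=1+(1+r)H_{xy}.
\end{gather*}
They give
\[
f_x-r=\frac{(1-r)(3r-1)}{2(3z-1)},\qquad f_y-r=f_{y'}-r=\frac{(1-r)(9r^3+3r-4)}{6r(6z^2-1-r)} .
\]
Both are positive for $3/4\le r<1$. The triangle nodes thus also have $f_i>c/b$ for large $N$.
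\end{proof}

\subsection*{A bound for all directed networks}

\begin{proof}[Proof of Theorem~\ref{th:directed}]
Set $w=w_{\rm th}$ and $g=1/(1-wc/b)$, so that $f_x\ge c/b$ and $G_{xx}\ge g$ for all $x$. Define $\rho_{xy}=H_{xy}H_{yx}$ and $W_x=\sum_y\rho_{xy}$. Equation~\eqref{eq:G} gives $1-w\le1/(gW_x)$ for every $x$. I show that some node $o$ satisfies
\begin{equation}
\frac1{W_o}\le\frac6g+\frac1N .
\label{eq:W}
\end{equation}

Let $U_x$ consist of $x$ and its downstream neighbors, and put $t_x=k_x/g$. For a link $x\to j$, counting only the walks that first enter $j$ through this link gives
\[
w\ge H_{xj}\ge\frac w{k_x}G^{(j)}_{xx}\ge\frac w{t_x}(1-\rho_{xj}).
\]
Hence $\rho_{xj}\ge1-t_x$. Because $\rho_{xj}\le H_{xj}$, we also get $H_{xj}\ge w/(1+t_x)$, and so
\begin{equation}
\sum_{j\in U_x}\rho_{xj}\ge1+\frac{wk_xf_x}{1+t_x}\ge\frac{gt_x}{1+t_x}.
\label{eq:U}
\end{equation}
If some $t_x\ge1/4$, then $W_x\ge g/5$, and Eq.~\eqref{eq:W} holds with $o=x$.

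Otherwise fix any $o$, and put $\psi_x=\rho_{ox}$. For $j\in U_x$, Eq.~\eqref{eq:G} gives $\psi_x\rho_{xj}\le\psi_j\le\psi_x/\rho_{xj}$. The smallest interval $I_x$ containing the values of $\psi$ on $U_x$ therefore has length
\[
|I_x|\le\psi_x\Bigl[\frac1{1-t_x}-(1-t_x)\Bigr]\le\frac73t_x\psi_x .
\]
By Eq.~\eqref{eq:U},
\[
\sum_{j\in U_x}\psi_j\ge\frac45gt_x\psi_x\ge\frac g3|I_x| .
\]
Since the network is connected, the intervals $I_x$ cover $[\min\psi,1]$. In a minimal subcover no point lies in three intervals, so no node lies in three of the corresponding sets $U_x$. Summing over this subcover and using $\min\psi\le W_o/N$ gives $2W_o\ge\frac g3(1-W_o/N)$, which is Eq.~\eqref{eq:W}.

Because $w\ge c/b$, we have $1/g\le2(1-c/b)$, and the first inequality of the theorem follows.

For the second, note that $1-w_N\ge1-w_*\ge(1-c/b)^2/2$. In addition, the mean hitting time between adjacent nodes of the ring is $N-1$. Jensen's inequality gives $c/b\ge w_N^{N-1}\ge1-N(1-w_N)$, so $1-w_N\ge(1-c/b)/N$. The two terms of the bound are thus at most $48(1-w_N)$ and $2(1-w_N)$.
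\end{proof}

\end{document}
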